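# Exponential-Time Properties of Answer Set Programming with Non-convex Generalized Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two standard semantics for generalized atoms in Answer Set Programming are FLP and PSP. They agree on convex atoms, and in general both reach the second level of the polynomial hierarchy. Alviano and Faber observed that their hardness seems to have different causes. We turn this observation into a difference in running time. We treat generalized atoms as black boxes evaluated at unit cost, write $n$ for the number of propositional atoms, and omit polynomial factors.

All PSP answer sets of an arbitrary program can be listed in time $2^{8n/7}<2.21^n$, compared with $3^n$ for exhaustive search. If each rule contains, besides convex atoms, at most one copy of the non-convex aggregate $\mathit{SUM}(\{a=1,b=-1\})\ge0$, then the FLP answer sets can be listed in randomized time $(1+\sqrt[3]{3})^n\approx2.44^n$. Assuming the Orthogonal Vectors hypothesis in moderate dimension, this base is optimal even for counting, and no other non-convex atom gives a smaller one. For unrestricted FLP programs, the base $3$ is optimal for counting if and only if that hypothesis holds.

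## 1 Introduction

Aggregates, dl-atoms, HEX atoms and abstract constraints all let a rule body test a complex property of an interpretation. Programs with such generalized atoms are commonly read under the FLP semantics [8], which asks for minimal models of a reduct, or under the PSP semantics [19, 21], which asks for a well-founded derivation. Alviano and Faber [3] proved that the two coincide when all atoms are convex in the sense of Liu and Truszczyński [14]. Outside this class they behave differently. Cautious reasoning is $\Pi^P_2$-complete for both. However, any single non-convex atom causes this hardness for FLP [2], while PSP stays in $\mathit{coNP}$ for every finite stock of atoms [3]. Alviano and Faber concluded that the two semantics draw their complexity from different sources.

Once all atoms are admitted, the polynomial hierarchy cannot express this difference. In this paper we measure it by the least base $c$ such that programs with $n$ propositional atoms can be solved in time about $c^n$. Like the fixpoint algorithm of [3], our algorithms access a generalized atom only by evaluating it, and this is the model for our lower bounds unless stated otherwise. Exhaustive search gives $c=3$ for both semantics. Lonc and Truszczyński [15] improved on it for ordinary programs with short rules. We know of no earlier improvement for unrestricted generalized atoms.

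We first note that the base is exactly $2$ for convex programs. We then show that under PSP it is at most $2^{8/7}<2.21$ for *all* programs. Under FLP, we consider rules with any number of convex atoms and at most one copy of $\mathit{SUM}(\{a=1,b=-1\})\ge0$. For them we give a randomized algorithm with base $1+\sqrt[3]{3}\approx2.44$. Its core is a stability check with base $\sqrt[3]{3}$, which is unconditionally optimal in our model. Monotone local search [9], the best general method we know for this check, gives $1.5$.

The remaining lower bounds are conditional. Under the Orthogonal Vectors hypothesis, replacing the sum above by *any* non-convex atom gives a class in which counting FLP answer sets has base at least $1+\sqrt[3]{3}$. Under that hypothesis our algorithm is therefore optimal, and one small non-convex atom per rule costs more under FLP than arbitrary atoms cost under PSP. The separation extends to cautious reasoning under a quantified form of the hypothesis. Finally, we show that the base for counting with unrestricted FLP programs is $3$ if and only if the Orthogonal Vectors hypothesis holds.

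## 2 Syntax and Semantics

We use the language of [3], recall the two semantics, and then say how running time is measured.

### 2.1 Syntax

An *interpretation* is a set of propositional atoms. A *structure* $S$ is a Boolean function on interpretations that depends only on a finite *domain* $D_S$. We write $I\models S$ if its value at $I$ is true. A *variant* of $S$ is obtained by renaming atoms bijectively.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$, where $H(r)$ is an atom and $B(r)$ is a conjunction of structures, hence itself a structure. A *program* $P$ is a finite set of rules. We write $n$ for the number of atoms in its heads and domains, and $m$ for its total number of rules and conjuncts.

### 2.2 Semantics

An interpretation $M$ is a *model* of $P$ if $H(r)\in M$ for all $r\in P$ with $M\models B(r)$. For $I\subseteq M$, we write $(I,M)\models S$ if every $J$ with $I\subseteq J\subseteq M$ satisfies $S$. The symbol $\subset$ denotes proper inclusion.

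**Definition 1 (FLP Answer Sets).** Let $P^M=\{r\in P\mid M\models B(r)\}$. A model $M$ of $P$ is an FLP answer set if no $J\subset M$ is a model of $P^M$.

Every atom of an FLP answer set $M$ is *supported*, that is, it is the head of a rule in $P^M$. Otherwise deleting it would leave a model of $P^M$.

**Definition 2 (PSP Answer Sets).** Let $K^P_M(I)=\{H(r)\mid r\in P,\ (I,M)\models B(r)\}$. A model $M$ of $P$ is a PSP answer set if iterating $K^P_M$ from $\emptyset$ reaches $M$.

For a model $M$, this iteration is increasing and stays inside $M$, so it stabilizes within $n$ steps. *Cautious reasoning* asks whether a given atom belongs to all answer sets. A fresh atom does so exactly if there is no answer set.

A structure is *monotone* (*antimonotone*) if its truth is preserved under supersets (subsets). It is *convex* if $(I,M)\models S$ whenever $I\subseteq M$ both satisfy $S$. Monotone and antimonotone structures, literals in particular, are convex. The following parameter measures the failure of convexity.

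**Definition 3 (Gap).** The gap of $S$ is the least $g$ with the following property: whenever $I\subseteq M$ both satisfy $S$, there is $T\subseteq M\setminus I$ with $|T|\le g$ and $(I,M\setminus T)\models S$.

The gap is at most $|D_S|$, and it is $0$ exactly for convex structures.

**Example 1.** Let $S_1$ be $\mathit{SUM}(\{a=1,b=-1\})\ge0$. Among the subsets of $\{a,b\}$ it is false only on $\{b\}$, so its gap is $1$. The program $\{a\leftarrow S_1;\ a\leftarrow b;\ b\leftarrow a\}$ has the FLP answer set $\{a,b\}$ and no PSP answer set. The structure $\mathit{COUNT}(\{a,b\})\ne1$ has gap $2$.

Throughout, $\mathbf S$ is a fixed finite set of structures, at least one of them non-convex. For $1\le q\le\infty$, the class $\mathrm{ASP}(\mathbf S,q)$ consists of the programs in which each body is a conjunction of arbitrary convex structures and at most $q$ variants of members of $\mathbf S$. The input identifies these variants. The other conjuncts are promised to be convex.

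### 2.3 Running Time

Algorithms run on a random access machine. They receive the list of rules and may evaluate any conjunct on any interpretation at unit cost. Unless called deterministic, they may be randomized, with error probability at most $1/3$. The notation $O^*$ hides factors polynomial in $n$ and $m$. Our upper bounds thus also hold when each evaluation takes polynomial time.

**Definition 4 (Base).** The base of a class of programs under a semantics is the infimum of all $c$ such that its answer sets can be counted in time $O^*(c^n)$. The *cautious base* is defined likewise for cautious reasoning.

All our counting algorithms list the answer sets, so they bound both bases.

Vectors $x,y\in\{0,1\}^\ell$ are *orthogonal* if there is no $j$ with $x_j=y_j=1$. We use two hypotheses, both for randomized algorithms.

- **OVH**, the Orthogonal Vectors hypothesis in moderate dimension [1, 10]. For no $\varepsilon>0$ can one decide in time $N^{2-\varepsilon}\ell^{O(1)}$ whether two lists of $N$ vectors contain an orthogonal pair, one vector from each list.
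- **$\forall\forall\exists$-OVH** [5]. For no $\varepsilon>0$ can one decide in time $N^{3-\varepsilon}\ell^{O(1)}$, given lists $X,X',Y$ of $N$ vectors, whether for all $x\in X$ and $x'\in X'$ some $y\in Y$ is orthogonal to the coordinatewise product of $x$ and $x'$.

## 3 Comparing the Running Times of the FLP and PSP Semantics

Section 3.1 settles the convex case. Section 3.2 gives the algorithm for PSP with unrestricted structures. Section 3.3 gives upper and lower bounds for FLP, and Section 3.4 shows that OVH cannot be avoided in the lower bound for unrestricted programs.

### 3.1 Unison: Convex Structures

Let $V$ be a finite set of atoms, $\mathcal A$ a family of $t$-element subsets of $V$, and $\mathcal B$ a family of $u$-element subsets. As is usual for slice functions, define

$$
\begin{aligned}
I\models\mathit{Low}_t[\mathcal A]&\iff |I\cap V|<t\ \text{ or }\ I\cap V\in\mathcal A,\\
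I\models\mathit{High}_u[\mathcal B]&\iff |I\cap V|>u\ \text{ or }\ I\cap V\in\mathcal B.
\end{aligned}
$$

The first structure is antimonotone and the second is monotone, whatever the families are.

**Theorem 1.** *The base and the cautious base equal $2$ for convex programs under either semantics, and for $\mathrm{ASP}(\mathbf S,q)$ under PSP for every $q\le\infty$.*

*Proof.* The relation $(I,M)\models B(r)$ can be tested one conjunct at a time. A convex conjunct needs two evaluations, and a variant of a member of $\mathbf S$ needs a constant number. As in [3], each of the $2^n$ candidates is therefore checked under PSP in polynomial time. On convex programs, FLP and PSP have the same answer sets [3, Theorem 1].

For the lower bound, let $|V|=n\ge2$ and $t=\lfloor n/2\rfloor$, and take the convex program
$$a\leftarrow\mathit{Low}_t[\{A\in\mathcal A\mid a\in A\}]\qquad(a\in V).$$
Sets with fewer than $t$ atoms are not models. All other sets outside $\mathcal A$ have unsupported atoms. For $M\in\mathcal A$, the reduct has one rule for each $a\in M$, whose body holds in all subsets of $M$. Hence the answer sets are exactly the members of $\mathcal A$.

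An evaluation tests at most one set for membership in $\mathcal A$. Distinguishing $\mathcal A=\emptyset$ from a uniformly random singleton family therefore takes $\Omega(\binom nt)$ evaluations. ∎

### 3.2 Consonance: Faster Algorithms for Unrestricted Structures

One test $(I,M)\models S$ may require exponentially many evaluations. However, the tests for different candidates $M$ concern the same function $S$, so they can share work. We identify interpretations with points of $\{0,1\}^n$. The sets $\{J\mid I\subseteq J\subseteq M\}$ are then subcubes, which we write as words $z\in\{0,1,*\}^n$. Let $\chi_z$ be the indicator function of $z$.

The next lemma combines Yates's transform [24] with a covering code. Eliminating the rarest of the three letters by inclusion and exclusion is folklore. Li and Ye [13] combine signed expansions with coverings to factorize the same partial match matrix.

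**Lemma 1.** *The following can be done deterministically.*

1. *Given the table of $f:\{0,1\}^n\to\{0,1\}$, preprocess it in time $O^*(2^{8n/7})$ so that its sum over any subcube can be computed in time $O^*(2^{n/7})$.*
2. *Given $2^n$ subcubes, compute in time $O^*(2^{8n/7})$ how many of them contain each point.*

*Proof.* By padding, let $n=4k$ with $k$ divisible by $7$. We first construct a set $W$ of $O^*(2^{n/7})$ words such that every word agrees with some $w\in W$ in at most $n/7$ positions.

A uniformly random word of length $k$ agrees with a fixed one in exactly $k/7$ positions with probability
$$p=\binom{k}{k/7}\frac{2^{6k/7}}{3^k}\ \ge\ \frac1{k+1}\left(\frac{7^7}{3^{13}}\right)^{k/7}\ \ge\ \frac{2^{-k/7}}{k+1},$$
because $3^{13}=1594323<1647086=2\cdot7^7$. Say that the two words *cover* each other in this case. By averaging, some word covers at least a fraction $p$ of any given set of words. The greedy algorithm thus covers all words of length $k$ with $O(k/p)$ words, in time $O^*(9^k2^{k/7})\le O^*(2^n)$. Let $W$ consist of all concatenations of four chosen words.

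For any word $w$ of length $n$, let $Z_w$ be the set of the $2^n$ words that differ from $w$ in every position. In one coordinate we have $\chi_*=\chi_0+\chi_1$, so each of these three functions is a signed sum of the other two. Consequently, if $z$ agrees with $w$ in $h$ positions, then $\chi_z$ is a signed sum of $2^h$ functions $\chi_{z'}$ with $z'\in Z_w$.

(1) For each $w\in W$, tabulate the sums of $f$ over the subcubes in $Z_w$. For $w=*\cdots*$ this table is $f$ itself, and changing one letter of $w$ costs $O(2^n)$ additions and subtractions. Each table thus costs $O^*(2^n)$. To answer a query $z$, scan $W$ for a word with at most $n/7$ agreements, and form the signed sum of at most $2^{n/7}$ entries.

(2) Expand each given $\chi_z$ in the same way, and accumulate the coefficients in one table for each $w\in W$. Rewrite each table in terms of $Z_{*\cdots*}=\{0,1\}^n$, one coordinate at a time, and add the results.

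All integers involved have $O(n)$ bits. ∎

**Theorem 2.** *The PSP answer sets of any program can be listed deterministically in time $O^*(2^{8n/7})$. So can the FLP answer sets of any program in which distinct rules have distinct heads.*

*Proof.* For PSP, apply Lemma 1(1) for each rule $r$ to the function $f_r$ that is $1$ exactly where $B(r)$ is false. Then $(I,M)\models B(r)$ holds if and only if $f_r$ sums to zero between $I$ and $M$. For each model $M$, iterating $K^P_M$ takes at most $(n+1)m$ such queries.

For FLP, let $U(J)$ be the set of all atoms except the heads of the rules that $J$ violates. Let $M$ be a model whose atoms are all supported. Since heads are distinct, $P^M$ consists exactly of the rules with head in $M$. So $J\subseteq M$ is a model of $P^M$ if and only if $M\subseteq U(J)$. Apply Lemma 1(2) to the subcubes between $J$ and $U(J)$, for all $J$. Then $M$ is an answer set if and only if exactly one of them contains it, namely the one with $J=M$. ∎

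### 3.3 Dissonance: FLP with Few Non-convex Structures per Rule

We now allow several rules with the same head, and begin with the search for a smaller model of the reduct. Put
$$\beta_2=\sqrt[3]{3},\qquad\beta_d=2-1/d\quad(d\ge3).$$
The case $d\ge3$ of the next lemma is monotone local search [9], included for completeness. For $d=2$ we use a different process. Its step is that of pivotal sampling [6], and its analysis is a randomized form of the weight shifting of Motzkin and Straus [16].

**Lemma 2.** *Let $d\ge2$, and let $\mathcal F$ be a family of subsets of a finite set $M$ with $M\in\mathcal F$. Suppose that a procedure, given $X\subseteq M$, either confirms that $X\in\mathcal F$ or returns a set $E\subseteq M\setminus X$, with $|E|\le d$, that meets every member of $\mathcal F$ containing $X$. Then there is a polynomial-time randomized search, with at most $|M|+1$ calls, that always returns a member of $\mathcal F$ and returns each minimal member with probability at least $\beta_d^{-|M|}$.*

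*Proof.* The set $E$ is never empty, since $M\in\mathcal F$. Fix a minimal $J\in\mathcal F$.

Let $d=2$. Start with $X=\emptyset$ and give each $a\in M$ the weight $\omega_a=1$. While $X\notin\mathcal F$, obtain $E$ and proceed as follows.

- If $E=\{a\}$, add $a$ to $X$ and set its weight to $0$.
- If $E=\{a,b\}$, choose a winner, which is $a$ with probability $\omega_a/(\omega_a+\omega_b)$ and $b$ otherwise. The winner receives the weight $\omega_a+\omega_b$. The loser is added to $X$ and receives the weight $0$.

The weights are nonnegative integers with sum at most $|M|$, and an atom has weight $0$ exactly if it belongs to $X$. Consider
$$\Phi=\prod_{a\in M\setminus J}\omega_a .$$
Initially $\Phi=1$. At all times, $\Phi>0$ if and only if $X\subseteq J$.

Each step preserves the conditional expectation of $\Phi$. Indeed, if $\Phi=0$, it stays $0$. Otherwise $X\subseteq J$, so $E$ meets $J$. If $E\subseteq J$, no factor changes. If $E=\{a,b\}$ with $a\notin J$ and $b\in J$, only the factor $\omega_a$ changes, and its expected new value is
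$$\frac{\omega_a}{\omega_a+\omega_b}\,(\omega_a+\omega_b)=\omega_a .$$

The process stops within $|M|$ steps, so the final value of $\Phi$ has expectation $1$. By minimality of $J$, this value is positive only if the final $X$ equals $J$. Since $k\le3^{k/3}$ for every integer $k\ge0$, it is at most $3^{|M|/3}$. Hence $1\le3^{|M|/3}\Pr[X=J]$.

Let $d\ge3$. Start by putting each atom into $X$ independently with probability $p=(d-1)/(2d-1)$. While $X\notin\mathcal F$, add a uniformly random element of $E$. From a start $X\subseteq J$, the search ends at $J$ with probability at least $d^{-|J\setminus X|}$. Summing over these starts gives at least
$$(1-p)^{|M\setminus J|}\left(p+\frac{1-p}{d}\right)^{|J|}=\left(\frac d{2d-1}\right)^{|M|}.\qquad∎$$

**Example 2.** Let $\mathcal F$ consist of the subsets of $\{a,b,c\}$ with at least two elements, and let the first $E$ be $\{a,b\}$. The winner has weight $2$ and then beats $c$ with probability $2/3$. Each minimal member is returned with probability exactly $1/3$, which meets the bound.

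**Theorem 3.** *Let $q$ be finite, let $g$ be the largest gap in $\mathbf S$, and let $d=qg+1$. For programs in $\mathrm{ASP}(\mathbf S,q)$, a candidate $M$ can be checked under FLP in randomized time $O^*(\beta_d^{|M|})$, and all FLP answer sets can be listed in randomized time $O^*((1+\beta_d)^n)$.*

*Proof.* Reject $M$ if it is not a model. Otherwise let $\mathcal F$ consist of the models of $P^M$ contained in $M$. If $X\subseteq M$ is not in $\mathcal F$, find a rule $r\in P^M$ that it violates. Both $X$ and $M$ satisfy $B(r)$, and $H(r)\in M\setminus X$. For each variant of a member of $\mathbf S$ in $B(r)$, find a set $T$ as in Definition 3 by inspecting its domain. Let $E$ consist of $H(r)$ and the atoms of these sets. Then $E\subseteq M\setminus X$ and $|E|\le d$.

Suppose that $X\subseteq J\subseteq M$ and $J\cap E=\emptyset$. Then $J$ satisfies the convex conjuncts of $B(r)$ by convexity, and the others by the choice of the sets $T$. Thus $J$ violates $r$, and Lemma 2 applies.

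Run the search $\lceil(n+2)\beta_d^{|M|}\rceil$ times, and reject $M$ if it ever returns a proper subset. An answer set is never rejected. Any other model is accepted with probability at most $e^{-n-2}$, which allows a union bound over all $M$. Finally, $\sum_M\beta_d^{|M|}=(1+\beta_d)^n$. ∎

All lower bounds in this section come from one program. It uses saturation [7] and, like [2], extracts disjunction from a non-convex structure. What matters here is that only a constant number of auxiliary atoms is spent.

Let $S\in\mathbf S$ be non-convex. There are $I_0\subset I_1\subset I_2\subseteq D_S$ such that $I_0$ and $I_2$ satisfy $S$ and $I_1$ does not. By walking from $I_0$ towards $I_1$ until $S$ first fails, we may assume that $I_1=I_0\cup\{e_0\}$. Take a fresh atom $s$ and a fresh atom $c_e$ for each $e\in D_S\setminus\{e_0\}$. Let $\mathit{Neg}(a)$ be the variant of $S$ that renames $e_0$ to $a$ and every other $e$ to $c_e$. Put
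$$C_0=\{c_e\mid e\in I_0\},\qquad C=\{s\}\cup\{c_e\mid e\in I_2\setminus\{e_0\}\}.$$

Fix $d\ge2$, an ordered set $V$ of $\nu$ further atoms, and a positive multiple $t\le\nu$ of $2d-1$. Cut each $t$-element set $A\subseteq V$ into consecutive *groups* of $2d-1$ atoms. Let $\mathcal J(A)$ consist of the subsets of $A$ with exactly $d$ atoms in each group. Their size is $u=dt/(2d-1)$, and
$$|\mathcal J(A)|=\gamma_d^{\,t},\qquad\text{where }\gamma_d=\binom{2d-1}{d}^{1/(2d-1)}.$$
Such groups are the usual way of producing many minimal models [15]. Note that $\gamma_2=\sqrt[3]{3}$ and that $\gamma_d\to2$ as $d\to\infty$.

Let $x$ and $y$ assign vectors in $\{0,1\}^\ell$ to the $t$-element and $u$-element subsets of $V$, respectively. The program $P_{x,y}$ has the following rules.

$$
\begin{array}{llr}
s\leftarrow\mathit{not}\ s & & (1)\\
c_e\leftarrow & e\in I_0 & (2)\\
c_e\leftarrow s\qquad s\leftarrow c_e & e\in I_2\setminus I_1 & (3)\\
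a\leftarrow s\wedge\mathit{Low}_t[\{A\mid a\in A\}] & a\in V & (4)\\
a_1\leftarrow\mathit{Low}_t[\mathcal A_{a_1\dots a_d}]\wedge\mathit{Neg}(a_2)\wedge\dots\wedge\mathit{Neg}(a_d) & a_1<\dots<a_d\text{ in }V & (5)\\
s\leftarrow\mathit{Low}_t[\{A\mid x(A)_j=1\}]\wedge\mathit{High}_u[\{J\mid y(J)_j=1\}] & 1\le j\le\ell & (6)
\end{array}
$$

Here $\mathcal A_{a_1\dots a_d}$ consists of the sets $A$ in which $a_1,\dots,a_d$ lie in one group. The program belongs to $\mathrm{ASP}(\mathbf S,d-1)$, with $n=\nu+O(1)$ and $m=O(\nu^d+\ell)$. Each conjunct can be evaluated in time polynomial in $\nu$, with at most one lookup in $x$ or $y$.

**Lemma 3.** *The FLP answer sets of $P_{x,y}$ are the sets $A\cup C$ such that $A\subseteq V$, $|A|=t$, and there is no $J\in\mathcal J(A)$ with $y(J)$ orthogonal to $x(A)$.*

*Proof.* By (1)–(3), every model contains $C$. The atoms $c_e$ with $e\notin I_2$ are never supported, so an answer set has the form $A\cup C$ with $A\subseteq V$. If $|A|>t$, the atoms of $A$ are unsupported. If $|A|<t$, rules (4) force $A=V$, contradicting $t\le\nu$. Hence $|A|=t$.

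Now let $M=A\cup C$ with $|A|=t$. This is a model, because a rule (4) or (5) with a true body has its head in $A$. For $a\in A$, the value of $\mathit{Neg}(a)$ at $M$ is that of $S$ at $I_2$, which is true. Moreover $u<t$. So the reduct consists of

- rules (2) and (3);
- rules (4) for $a\in A$;
- rules (5) for the $d$-element subsets of the groups of $A$;
- rules (6) with $x(A)_j=1$.

The $\mathit{Low}$ conjuncts of these rules hold in every subset of $M$.

Let $I\subset M$ be a model of the reduct. Then $s\notin I$, since otherwise (2)–(4) give $I=M$. By (2) and (3), $I\cap C=C_0$. Therefore $\mathit{Neg}(a)$ evaluates $S$ at $I_0$ if $a\notin I$, and at $I_1$ if $a\in I$. That is, it holds exactly if $a\notin I$. Rules (5) now say that $I$ meets every $d$-element subset of every group. So $I$ has at least $d$ atoms in each group and contains some $J\in\mathcal J(A)$. If $x(A)_j=y(J)_j=1$ for some $j$, then rule (6) and the monotonicity of $\mathit{High}$ give $s\in I$. Hence $x(A)$ and $y(J)$ are orthogonal.

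Conversely, let them be orthogonal for some $J\in\mathcal J(A)$, and put $I=J\cup C_0\subset M$. This set satisfies (2) and falsifies the bodies of (3) and (4). It satisfies the rules (5) of the reduct, by the description just given. It falsifies the bodies of the rules (6) of the reduct, since $|J|=u$ and $y(J)_j=0$ for them. So $M$ is not an answer set. ∎

The first consequence needs no hypothesis.

**Theorem 4.** *For finite $q$, checking an FLP answer set in $\mathrm{ASP}(\mathbf S,q)$ requires $\Omega(\gamma_{q+1}^{\,n})$ evaluations. If $q=1$ and all gaps in $\mathbf S$ are at most $1$, its randomized complexity is $3^{n/3}$ up to polynomial factors.*

*Proof.* Take $d=q+1$, $t=\nu$, $\ell=1$ and $x(V)=1$. By Lemma 3, $V\cup C$ is an answer set if $y$ is constantly $1$, and is not one if $y$ vanishes at exactly one member of $\mathcal J(V)$. When that member is uniformly random, distinguishing the two cases takes $\Omega(\gamma_d^\nu)$ lookups. The upper bound is Theorem 3. ∎

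For counting, we let each candidate $A$ stand for one vector of the first list, and let $\mathcal J(A)$ range over the whole second list. A structure evaluated at $J$ does not know $A$, so the vector $y(J)$ must depend on $J$ alone. A random labelling achieves this.

**Lemma 4.** *Let $1\le N_2\le\gamma_d^{\,t}/(2\nu)$. Label the $u$-element subsets of $V$ independently and uniformly from $\{1,\dots,N_2\}$. With probability $1-o(1)$ as $\nu\to\infty$, every label occurs in every family $\mathcal J(A)$.*

*Proof.* A given family misses a given label with probability $(1-1/N_2)^{\gamma_d^t}\le e^{-2\nu}$. There are at most $4^\nu$ pairs of a family and a label, and $4<e^2$. ∎

**Theorem 5.** *Assume OVH. For finite $q$, the base of $\mathrm{ASP}(\mathbf S,q)$ under FLP is at least $1+\gamma_{q+1}$.*

*Proof.* Put $d=q+1$ and $\gamma=\gamma_d$. For all large $\nu$ there is a positive multiple $t$ of $2d-1$ with
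$$\binom\nu t\gamma^t\ \ge\ (1+\gamma)^\nu/\nu^{O(1)}.\tag{7}$$
To see this, take the largest term in the binomial expansion of $(1+\gamma)^\nu$ and round its index down. Each of the fewer than $2d$ steps loses a factor of at most $2\nu$. Since $\binom\nu t\le2^\nu$, inequality (7) forces $\gamma^t$ to be exponentially large.

Suppose that answer sets can be counted in time $O^*(c^n)$, where $2\le c<1+\gamma$. Given two lists of $N$ vectors, set
$$\nu=\lfloor\log_2N\rfloor,\qquad N_1=\binom\nu t,\qquad N_2=\lfloor\gamma^t/(2\nu)\rfloor .$$
Both $N_1$ and $N_2$ are at most $N$. Cut the first list into parts of size $N_1$ and the second into parts of size $N_2$, filling the last parts by repetition. Draw and store a labelling as in Lemma 4.

For each pair of parts, let $x$ enumerate the first part, and let $y(J)$ be the vector of the second part indexed by the label of $J$. If the labelling has the property in Lemma 4, then by Lemma 3 the two parts contain an orthogonal pair exactly if $P_{x,y}$ has fewer than $N_1$ answer sets. Repeat each count $O(\log N)$ times and take the majority, so that all counts are correct with high probability.

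There are at most $4N^2/(N_1N_2)$ pairs of parts. By (7), the total time is
$$N^2\left(\frac c{1+\gamma}\right)^{\nu}(\nu\ell)^{O(1)}\ \le\ N^{2-\varepsilon}\ell^{O(1)}$$
for some $\varepsilon>0$. This contradicts OVH. ∎

Combining Theorems 2, 3 and 5 gives our main result.

**Corollary 1.** *Assume OVH. Under FLP, the base of $\mathrm{ASP}(\mathbf S,1)$ is at least $1+\sqrt[3]{3}>2.44$, with equality if all gaps in $\mathbf S$ are at most $1$. It therefore exceeds the base of the class of all programs under PSP, which is at most $2^{8/7}<2.21$.*

The same program separates the semantics for cautious reasoning.

**Theorem 6.** *Assume $\forall\forall\exists$-OVH. Under FLP, the cautious base of $\mathrm{ASP}(\mathbf S,1)$ is at least $3^{3/4}>2.27$, and that of $\mathrm{ASP}(\mathbf S,\infty)$ is $3$.*

*Proof.* Fix $d\ge2$ and a rational $\tau\in(0,1)$. Write $\gamma=\gamma_d$ and $\eta=\tau^{-\tau}(1-\tau)^{-(1-\tau)}$. Suppose that cautious reasoning in $\mathrm{ASP}(\mathbf S,d-1)$ takes time $O^*(c^n)$, where $c\ge2$.

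Given lists $X,X',Y$ of length $N$, take the least $\nu$ such that $t=\tau\nu$ is a multiple of $2d-1$ and $\gamma^t/(2\nu)\ge N$. Up to factors polynomial in $\nu$, we have $N=\gamma^{\tau\nu}$ and $\binom\nu t=\eta^\nu$. Define $y$ from all of $Y$ by Lemma 4, with $N_2=N$. Form the $N^2$ coordinatewise products of $X$ and $X'$, and cut them into parts of size $\binom\nu t$, padding by repetition. Each part defines a map $x$. By Lemma 3, the instance is positive exactly if none of the programs $P_{x,y}$ has an answer set.

With error reduction as before, this takes time
$$\bigl(N^2+c^\nu+N^2(c/\eta)^\nu\bigr)(\nu\ell)^{O(1)}.$$
The hypothesis therefore implies $c\ge\gamma^\tau\min(\gamma^{2\tau},\eta)$.

For $d=2$ and $\tau=3/4$ we have $\eta=4/3^{3/4}>3^{1/2}=\gamma^{2\tau}$, so $c\ge3^{3/4}$. For $\tau=2/3$ we have $\eta=3/2^{2/3}$, and the bound tends to $3$ as $d\to\infty$. Inspecting all pairs $J\subseteq M$ gives the upper bound $3$. ∎

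These reductions store $x$ and $y$ in tables. For structures given by small circuits, the construction can instead start from satisfiability, by splitting the variables as in [23].

**Proposition 1.** *Let $q$ be finite and $c<1+\gamma_{q+1}$. Suppose that FLP answer sets in $\mathrm{ASP}(\mathbf S,q)$ can be counted in time $c^n$ times a polynomial in the input size, when structures are given as Boolean circuits. Then, for some $\varepsilon>0$, satisfiability of CNF formulas with $v$ variables and $\ell$ clauses of unrestricted width is decidable in randomized time $2^{(1-\varepsilon)v}\ell^{O(1)}$.*

*Proof.* Let $d=q+1$ and $\gamma=\gamma_d$. By (7), we can choose $\nu=v/\log_2(1+\gamma)+O(\log v)$ and split the variables into sets of sizes $v_1,v_2$ with $2^{v_1}\le\binom\nu t$ and $2^{v_2}\le\gamma^t/4$.

Let $A$ encode an assignment to the first set by its lexicographic rank modulo $2^{v_1}$. Let $J$ encode an assignment to the second by a uniformly random affine map $\mathbb F_2^\nu\to\mathbb F_2^{v_2}$. Let $x(A)$ and $y(J)$ mark the clauses that these partial assignments do not satisfy. All structures of $P_{x,y}$ then have polynomial-size circuits, and orthogonal pairs encode satisfying assignments.

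Fix a satisfying assignment, if there is one, and a set $A$ encoding its first part. The number of $J\in\mathcal J(A)$ encoding its second part is a sum of pairwise independent indicators with mean at least $4$. By Chebyshev's inequality it is positive with probability at least $3/4$. By Lemma 3, the count is then below $\binom\nu t$. For an unsatisfiable formula it always equals $\binom\nu t$. ∎

### 3.4 Cadence: FLP without Restrictions

Our last result identifies exactly what is needed to beat exhaustive search under FLP. It covers the inclusion relation by rectangles, as in [17], and passes from detection to listing by the method of [22].

**Theorem 7.** *The following are equivalent.*

1. *OVH holds.*
2. *The base of $\mathrm{ASP}(\mathbf S,\infty)$ under FLP is $3$.*
3. *The base of the class of all programs under FLP is $3$.*

*Proof.* Both bases are at most $3$. So (1) implies (2) by Theorem 5 and $\gamma_d\to2$, and (2) implies (3).

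Suppose that OVH fails with some $\varepsilon\in(0,1)$. Given $P$, tabulate two families of vectors with one coordinate for each rule. Let $x(M)_r=1$ if $M\models B(r)$, and $y(J)_r=1$ if $J$ violates $r$. Then $J$ is a model of $P^M$ exactly if $x(M)$ and $y(J)$ are orthogonal. We shall *mark* every $M$ for which this happens with some $J\subset M$. The answer sets are the unmarked models. We may assume that $n$ is large.

Call $(|J|,|M|)$ the *type* of a pair. It is *central* if its entries are within $n/100$ of $n/3$ and $2n/3$, respectively. By Hoeffding's inequality, at most $4e^{-n/5000}3^n$ of the $3^n$ pairs $J\subseteq M$ have a non-central type. We inspect these directly.

Fix a central type $(i,k)$ and let $w=\lfloor(i+k)/2\rfloor$. Each $w$-element set $Q$ of atoms determines the rectangle
$$\{J\subseteq Q\mid |J|=i\}\times\{M\supseteq Q\mid |M|=k\}.$$
Every pair in it satisfies $J\subset M$. Every such pair of type $(i,k)$ lies in exactly $\binom{k-i}{w-i}$ rectangles. Choose $\lceil2n\binom nw/\binom{k-i}{w-i}\rceil$ sets $Q$ independently and uniformly. A given pair is missed with probability at most $e^{-2n}$, so with high probability none is missed. By double counting, the total area of the chosen rectangles is $O(n3^n)$.

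The sides have lengths $\binom wi$ and $\binom{n-w}{k-w}$. Since $\binom ab\ge2^{\min(b,a-b)}$, both are at least $L=\lceil2^{n/10}\rceil$. We can thus cut the rectangles into $O(n3^n/L^2)$ tiles with sides at most $L$. For each tile, run the assumed algorithm on its vectors $y(J)$ and on the vectors $x(M)$ of its *unmarked* sets $M$. Use $O(n)$ repetitions to make errors negligible. If it reports an orthogonal pair, inspect the whole tile and mark accordingly.

Each such inspection marks a new set, so there are at most $2^n$ of them. The total time is
$$O^*\bigl(e^{-n/5000}3^n+3^nL^{-\varepsilon}+2^nL^2\bigr),$$
and the base is below $3$. ∎

Table 1 collects the bounds.

| Class | FLP | PSP |
|---|---|---|
| Convex | $2$ | $2$ |
| $\mathrm{ASP}(\mathbf S,1)$, largest gap $1$ | $1+\sqrt[3]{3}$ † | $2$ |
| $\mathrm{ASP}(\mathbf S,q)$, $q$ finite, largest gap $g$ | between $1+\gamma_{q+1}$ † and $3-\frac1{qg+1}$ | $2$ |
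| $\mathrm{ASP}(\mathbf S,\infty)$ | $3$ † | $2$ |
| All programs | $3$ † | between $2$ and $2^{8/7}$ |

**Table 1.** Bases for counting answer sets with black-box structures. The lower bounds marked † assume OVH. Everything else is unconditional.

## 4 Discussion

The proofs explain the two sources of complexity noticed in [3]. Under PSP, the expensive test concerns one structure on one subcube, and a common precomputation serves all candidates. Under FLP, a candidate selects a set of rules and a subset must satisfy all of them together. This is an orthogonality test, and by Theorem 7 its cost can be reduced exponentially only by solving Orthogonal Vectors faster. Theorem 2 shows that the gap depends on several rules sharing a head.

There is also a consequence for rewriting, which is how non-convex aggregates are implemented in practice [4]. Consider polynomial-time translations from FLP to PSP that preserve the number of answer sets. The target may use any structures that can be evaluated in polynomial time from those of the input. Under OVH, Theorems 2 and 5 exclude such a translation with at most $1.12n+O(1)$ atoms for $\mathrm{ASP}(\mathbf S,1)$, and with at most $1.38n+O(1)$ atoms for $\mathrm{ASP}(\mathbf S,\infty)$. The impossibility result of [3] concerns targets with bounded domains and does not apply here.

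Lemma 2 is useful for ordinary programs as well. Taking for $E$ the head atoms in $M$ of a violated rule, it lists the answer sets of disjunctive programs with at most two atoms per head, and bodies of any length, in randomized time $O^*((1+\sqrt[3]{3})^n)$. It also decides CNF formulas with at most two positive literals per clause in randomized time $O^*(3^{n/3})$: the search simply aborts when $E$ is empty. Porschen and Speckenmeyer [20] obtained this bound when every non-Horn clause has only two literals in total. Formulas with three positive literals per clause are studied in [11].

A word on the hypotheses is in order. The Exponential Time Hypothesis has recently been reported to be false [18]; see also [12]. This removes the traditional argument for OVH, which derives it from the strong form of that hypothesis. We assume nothing about satisfiability of bounded width, and we know of no refutation of the two hypotheses in Section 2.3. Theorems 1–4 and the equivalence in Theorem 7 hold whatever their fate. Our lower bounds use convex structures with large domains, and say nothing about programs whose rules all have bounded length.

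Two intervals in Table 1 remain open. For PSP, an algorithm testing $2^n$ subcubes for a false point in total time $2^{n+o(n)}$ would lower the base to $2$. For FLP, the first open case is one copy of $\mathit{COUNT}(\{a,b\})\ne1$ per rule, where under OVH the base lies between $1+\sqrt[3]{3}$ and $8/3$.
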